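# Riemannian Ordinary Least Squares in Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-valued data can have far more tangent coordinates than observations. Riemannian ordinary least squares (ROLS) provides tests for individual regression coefficients, but its theory keeps the dimension $d$ fixed. We prove an asymptotic expansion of ROLS with an $O(n^{-1})$ remainder, uniformly in $d$, without sparsity or correct specification. This remainder matters: in a correctly specified model on the sphere, the ROLS $t$-test loses its level when $d\asymp n$, and rejects a true null with probability tending to one when $d/n\to\infty$. We remove the curvature bias by a jackknife of order $K$. For designs whose variance is spread over all tangent directions, the corrected manifold coefficients converge at the rate $(nd)^{-1/2}+n^{-(K+1)/2}$. This rate is minimax when the logarithm and transport maps have $K+1$ bounded derivatives. On locally symmetric spaces $K$ may grow with $n$, and for such designs tests of both coefficient types are valid whenever $\log d=o(n)$.

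## 1 Introduction

Covariance matrices, shapes and compositions are often modelled as points of a Riemannian manifold. The dimension of that manifold grows quickly with the resolution of the measurement. A connectivity matrix on 100 brain regions, for example, has 5,050 tangent coordinates. Regression on such data needs coefficient tests that remain calibrated when $d$ exceeds $n$.

Chen, Huang and Zeng [1] introduced ROLS for a manifold response with manifold and scalar predictors. Their main inference result [1, Theorem 4.5] gives asymptotic normality, $t$-tests and Wald tests for fixed $d$ and a correctly specified model. They leave growing $d$ open, even for sparse designs. Central limit theorems for Fréchet means [2, 3], Wald tests with estimated base points [4] and tests for Fréchet regression [5] also work on a fixed space. Dimension-free convergence rates are known for barycenters [6] and Riemannian factor models [7], and Pennec [8] expands the small-sample effect of curvature on the mean. These results do not calibrate a coefficient whose standard error is of order $(nd)^{-1/2}$.

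The closest bias-reduction results concern linear spaces. Extrapolation across sample sizes is classical [9, 10], and Koltchinskii [11] used the symmetrized version adopted here for functionals of covariance operators. Koltchinskii and Li [12] obtain rates of the same form as ours for explicit functionals of fixed smoothness; see also [13]. Their bounds require a base estimator that is accurate both in norm and along every linear functional. ROLS lacks the second property at the scale we need, because of its bias. For implicitly defined estimators, Lin et al. [14] justify the ordinary jackknife when $d^{3/2}\ll n$. Their total variance grows with $d$, while ours is bounded by the support condition, so the dimension ranges are not directly comparable.

**Table 1.** Coefficient tests for ROLS. The last three rows are under the conditions of Corollary 4.5.

| Procedure | Geometric maps | Misspecification | Dimension |
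|---|---|---|---|
| ROLS [1, Theorem 4.5] | $C^2$ | excluded | fixed |
| ROLS (this paper) | $C^2$ | allowed | $d=o(n)$ |
| Jackknife of fixed order $K$ | $C^{K+1}$ | allowed | $d=o(n^K)$ |
| Jackknife of growing order | locally symmetric space | allowed | $\log d=o(n)$ |

We expand ROLS to arbitrary order, with constants that depend on neither the dimension nor the order. The argument does not require the empirical Hessians or their derivatives to concentrate in operator norm. There are four contributions.

- We prove finite-sample expansions for ROLS and its jackknife corrections in every dimension (Theorem 4.2).
- We prove a matching minimax lower bound for every fixed order of smoothness (Theorem 4.3).
- We construct tests for both coefficient types, valid in the ranges of Table 1 (Theorem 4.4 and Corollary 4.5).
- We show that the uncorrected $t$-test fails at $d\asymp n$ on spheres and hyperbolic spaces (Theorem 4.6).

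## 2 Notation and Preliminaries

Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $d$, with sectional curvature at most $\kappa>0$. Put $r_*=\min\{\operatorname{inj}(\mathcal M),\pi/\sqrt\kappa\}$. The observations $O_1,\dots,O_n$ are independent copies of $O=(Y,X_1,\dots,X_p,z)\in\mathcal M^{p+1}\times\mathbb R^q$, with law $P$ and empirical measure $P_n$. Write $X_0=Y$ and $\tilde z=z-\mathbb Ez$, and let $\mu_j$ be the Fréchet mean of $X_j$. Linear and multilinear maps carry the operator norm unless stated otherwise.

We use two standard facts.

**(F1)** An open ball of radius less than $r_*/2$ is strongly convex. A law supported in it has a unique Fréchet mean. This mean lies in the ball and is the only critical point of the Fréchet function there [15, Theorem 2.1].

**(F2)** If $t=d_{\mathcal M}(y,x)<r_*$, then $\frac12d_{\mathcal M}^2(\cdot,x)$ has gradient $-\mathrm{Log}_yx$ at $y$, and its Hessian is at least $\eta(t)=\sqrt\kappa\,t\cot(\sqrt\kappa\,t)$. The map $\mathrm{Log}_y$ is $(\pi/2)$-Lipschitz on balls about $y$ of radius less than $r_*/2$. These follow from the Hessian and Rauch comparison theorems [16].

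Let $\Gamma$ denote parallel transport along the minimizing geodesic. Fix an orthonormal frame $E_0:\mathbb R^d\to T_{\mu_0}\mathcal M$ and put $E_j=\Gamma_{\mu_0\to\mu_j}E_0$. For $a\in\mathbb R^d$, let $\mu_j(a)=\mathrm{Exp}_{\mu_j}(E_ja)$, and let $E_j(a)$ be the parallel translate of $E_j$ along $t\mapsto\mu_j(ta)$. In these frames the logarithm and transport maps are
$$
\ell_j(x;a)=E_j(a)^{-1}\mathrm{Log}_{\mu_j(a)}x,\qquad G_j(a,b)=E_0(b)^{-1}\,\Gamma_{\mu_j(a)\to\mu_0(b)}\,E_j(a).
$$

## 3 Jackknifed Riemannian Ordinary Least Squares

We first recall ROLS and define its correction. We then state the geometric conditions and verify them on symmetric spaces.

### 3.1 Model and Estimation

For base-point coordinates $a=(a_0,\dots,a_p)$, put
$$
w(a)=\ell_0(Y;a_0),\qquad u_j(a)=G_j(a_j,a_0)\,\ell_j(X_j;a_j).
$$
For $\beta=(\alpha_1,\dots,\alpha_p,v_1,\dots,v_q)\in\mathbb R^{p+qd}$, define the design operator by
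$$
Z(a)^\top\beta=\sum_j\alpha_ju_j(a)+\sum_k\tilde z_kv_k .
$$
We omit the argument when $a=0$. The target and the residual are
$$
\beta^*=\Sigma_{ZZ}^{-1}\mathbb E[Zw],\qquad \Sigma_{ZZ}=\mathbb E[ZZ^\top],\qquad \varepsilon=w-Z^\top\beta^* .
$$
We do not assume that $\mathbb E[\varepsilon\mid X_1,\dots,X_p,z]=0$.

The ROLS estimator $\hat\beta$ of [1] solves the sample normal equations at the empirical Fréchet means, with $z$ centered at its sample mean. Each $\hat v_k$ is compared with $v_k^*$ after transport to $\mu_0$. We set $\hat\beta=0$ if the equations are undefined or singular, or if the norm of their solution exceeds the sample size.

**Definition 3.1 (Jackknifed ROLS).** For a statistic $T$, let $\bar T(N)$ be its average over all subsamples of size $N$. For $K\le n/2$, put
$$
\mathcal J_K[T]=\sum_{l=1}^K\omega_l\,\bar T(n_l),\qquad n_l=n-(l-1)\Big\lfloor\frac n{2K}\Big\rfloor,\qquad \omega_l=\prod_{l'\ne l}\frac{n_l}{n_l-n_{l'}} .
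$$
The corrected statistics are
$$
\tilde\alpha_j=\mathcal J_K[\hat\alpha_j],\qquad \tilde Q_k=\mathcal J_{K+1}\big[\|\hat v_k\|^2\big].
$$

For $K=1$ we have $\tilde\alpha_j=\hat\alpha_j$. Both statistics are independent of the frames, so no transport between subsample fits is needed.

### 3.2 Geometric Regularity

The support condition is Afsari's, with a margin $\delta>0$:
$$
\text{each of }X_0,\dots,X_p\text{ is supported in a closed ball of radius }r_0,\qquad 2r_0+3\delta\le r_*. \tag{1}
$$
The smoothness condition of order $K$ is that, for $\|a\|,\|b\|\le\delta$ and $x\in\operatorname{supp}X_j$, the maps $\ell_j(x;\cdot)$ and $G_j$ are well defined and $C^{K+1}$, with
$$
\|D^l\ell_j(x;\cdot)\|\le L^l\,l!,\qquad \|D^lG_j\|\le L^l\,l!,\qquad 1\le l\le K+1. \tag{2}
$$
The case $K=1$ quantifies the $C^2$ hypothesis of [1].

**Proposition 3.2 (Dimension-free regularity).** *Let $\mathcal M$ be locally symmetric, with sectional curvature in $[-\kappa',\kappa]$. Assume (1) and $d_{\mathcal M}(\mu_j,\mu_0)\le2r_0$ for all $j$. After decreasing $\delta$, condition (2) holds for every $K$. The new $\delta$ and the constant $L$ depend only on $\kappa,\kappa',r_0$ and the original $\delta$.*

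The proof is in Appendix A. The proposition covers, in every dimension, the five families used in the experiments of [1]: spheres, flat tori, rotation groups, positive definite matrices with the affine-invariant metric, and hyperbolic spaces.

## 4 Statistical Properties

We begin with a finite-sample expansion and the rate it implies, and then turn to tests.

**Assumption 4.1.** Conditions (1) and (2) hold for an integer $K\ge1$. In addition, $\|\tilde z\|\le L$ and $\Sigma_{ZZ}\succeq L^{-1}I$.

Constants $c,C,C_0$ depend only on $p,q,\kappa,r_0,\delta,L$. They do not depend on $d$, $n$ or $K$.

### 4.1 Expansion and Convergence Rate

Let $H_j$ be the Hessian of $\frac12\mathbb E\,d_{\mathcal M}^2(\cdot,X_j)$ at $\mu_j$. Let $D_j$ be the derivative in $a_j$, at $a=0$, of $\mathbb E[Z(a)\{w(a)-Z(a)^\top\beta^*\}]$. The influence function found in [1] is
$$
\mathrm{IF}=\Sigma_{ZZ}^{-1}\Big(Z\varepsilon+\sum_{j=0}^pD_jH_j^{-1}\ell_j(X_j;0)\Big).
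$$
Write $\varphi_j$ for its $\alpha_j$-coordinate and $\zeta_k$ for its $v_k$-block. With the stacked score $S=(w,u_1,\dots,u_p,Z\varepsilon,\varepsilon)$, define
$$
\sigma_j^2=\mathbb E\varphi_j^2,\qquad s_k=\|\operatorname{Cov}\zeta_k\|_{\rm HS},\qquad \lambda=\|\operatorname{Cov}S\|,\qquad \Lambda=\|\operatorname{Cov}S\|_{\rm HS},
$$
where HS denotes the Hilbert–Schmidt norm. Since $S$ is bounded, $\lambda\le\Lambda\le C\sqrt\lambda$ and $\lambda\le C$. Appendix B shows that $\mathrm{IF}$ is a bounded linear image of $S$, so $\sigma_j^2\le C\lambda$ and $s_k\le C\Lambda$.

**Theorem 4.2 (Dimension-free expansion).** *Under Assumption 4.1, let $K\le cn$ and put $\rho_n=(C_0K/n)^{K/2}$. The following hold for every $d$.*

*(a) The ROLS estimator satisfies*
$$
\|\hat\beta-\beta^*-P_n\mathrm{IF}\|_{L^2}\le C/n .
$$
*If the bound on $\tilde z$ is weakened to $\mathbb E\|\tilde z\|^4\le L^4$, the difference is $O_P(1/n)$, uniformly in $d$.*

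*(b) The corrected manifold coefficients satisfy*
$$
\sqrt n\,\|\tilde\alpha_j-\alpha_j^*-P_n\varphi_j\|_{L^2}\le C\sqrt{\lambda/n}+\rho_n .
$$

*(c) With $v=v_k^*$ and $U_n=\frac1{n(n-1)}\sum_{i\ne i'}\langle\zeta_k(O_i),\zeta_k(O_{i'})\rangle$,*
$$
n\,\big\|\tilde Q_k-\|v\|^2-2\langle v,P_n\zeta_k\rangle-U_n\big\|_{L^2}\le\sqrt n\,\|v\|\big(C\sqrt{\lambda/n}+\rho_n\big)+\frac{C\Lambda}{\sqrt n}+\rho_n .
$$

The proof is in Appendix B. For a fixed law, part (a) gives the limit in [1, Theorem 4.5], now with a rate and without correct specification. In parts (b) and (c), taking $K$ to be a small multiple of $n$ makes $\rho_n$ exponentially small.

We call a sequence of designs *diffuse* if $\lambda=O(1/d)$. This holds, for example, when each $u_j$ is isotropic, the noise is isotropic and independent of the covariates, and $\|v_k^*\|^2=O(1/d)$ for all $k$. For diffuse designs and fixed $K$, part (b) gives
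$$
\|\tilde\alpha_j-\alpha_j^*\|_{L^2}=O\big((nd)^{-1/2}+n^{-(K+1)/2}\big).
$$
Neither term can be improved under Assumption 4.1.

**Theorem 4.3 (Minimax lower bound).** *Fix $K\ge1$, $p=1$ and $q=0$. There are constants $\kappa,r_0,\delta,L,c_1,d_0$, depending only on $K$, with the following property. For every $n$ and every $d\ge d_0$, there is a complete $d$-dimensional manifold on which*
$$
\inf_{\check\alpha}\sup_PP^{\otimes n}\Big(|\check\alpha-\alpha_1^*|\ge c_1\big\{(nd)^{-1/2}+n^{-(K+1)/2}\big\}\Big)\ge\frac13 .
$$
*The infimum is over all estimators, which may use the metric. The supremum is over laws that satisfy Assumption 4.1 and $\lambda\le L/d$.*

The proof is in Appendix C, and it uses misspecified laws for the second term. The rate $(nd)^{-1/2}$ is therefore attainable uniformly over these manifolds and laws exactly when $d=O(n^K)$.

### 4.2 Asymptotic Normality and Coefficient Tests

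A sample covariance for $\hat v_k$ is singular when $d>n$. We therefore replace the Wald statistic by $\tilde Q_k$, whose leading term under the null is a U-statistic of the type used by Chen and Qin [17].

Both tests are calibrated by subsampling [18]. Take $B$ disjoint blocks of size $m=\lfloor n/B\rfloor$, and compute $\tilde\alpha_j^{(b)}$ and $\tilde Q_k^{(b)}$ on block $b$. Let $\hat\sigma_j^2$ be $m$ times the sample variance of the $\tilde\alpha_j^{(b)}$, and put
$$
\hat p_k=B^{-1}\#\{b:\ m\tilde Q_k^{(b)}\ge n\tilde Q_k\}.
$$

**Theorem 4.4 (Asymptotic normality and inference).** *Let $\mathcal M$, $P$ and $K$ depend on $n$ and satisfy Assumption 4.1 with fixed constants. Suppose that $B\to\infty$ and $K/m\to0$.*

*(a) If $\mathbb E\varphi_j^4=O(\sigma_j^4)$ and $\sqrt{\lambda/m}+\rho_m=o(\sigma_j)$, then $\hat\sigma_j/\sigma_j\to1$ in probability and*
$$
\sqrt n\,(\tilde\alpha_j-\alpha_j^*)/\hat\sigma_j\ \xrightarrow{d}\ \mathcal N(0,1).
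$$

*(b) Suppose that $\mathbb E\langle\zeta_k(O_1),\zeta_k(O_2)\rangle^4=O(s_k^4)$ and $\Lambda/\sqrt m+\rho_m=o(s_k)$. If $v_k^*=0$, then $\hat p_k$ converges in law to the uniform distribution on $[0,1]$. If $n\|v_k^*\|^2/s_k\to\infty$, then $\hat p_k\to0$ in probability.*

**Corollary 4.5 (Admissible dimensions).** *Let Assumption 4.1 hold with fixed constants. For the tested coefficient, assume the fourth-moment condition of Theorem 4.4, together with $\liminf d\sigma_j^2>0$ or $\liminf ds_k^2>0$, respectively. The conclusions of Theorem 4.4 hold in each of the following cases.*

1. *$K=1$, $d=o(n)$ and $B=\lfloor(n/d)^{1/2}\rfloor$.*
2. *The designs are diffuse, $K$ is fixed, $d=o(n^K)$ and $B=\lfloor(nd^{-1/K})^{1/2}\rfloor$.*
3. *The designs are diffuse, Proposition 3.2 applies with fixed constants, $\log d=o(n)$, $K=\lceil\log(nd)\rceil$ and $B=\lfloor(n/K)^{1/2}\rfloor$.*

Both proofs are in Appendix D. It also shows that, in case 3, a number of random subsamples polynomial in $nd$ can replace the complete averages.

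**Failure of the uncorrected test.** Let $\mathcal M=\mathbb S^d$ or $\mathbb H^d$, with $p=2$ and $q=0$. Fix $\mu\in\mathcal M$ and $\tau>0$. Let $e,e'$ be uniform unit vectors in $T_\mu\mathcal M$ and let $\varsigma$ be a uniform sign, all independent. Put
$$
(u_1,u_2)=\begin{cases}(2\tau e,\ \tau e),&\varsigma=1,\\(\tau e,\ -2\tau e),&\varsigma=-1,\end{cases}\qquad w=u_1+\tau e', \tag{3}
$$
and let $X_j=\mathrm{Exp}_\mu u_j$ and $Y=\mathrm{Exp}_\mu w$. This model is correctly specified, has independent isotropic noise, and satisfies $\alpha_2^*=0$.

**Theorem 4.6 (Curvature bias).** *For every sufficiently small fixed $\tau$, there is $b_\tau=-\frac4{75}\tau^4+O(\tau^6)<0$ such that, as $n,d\to\infty$ in model (3),*
$$
\hat\alpha_2=P_n\varphi_2+\frac{b_\tau+o_P(1)}n,\qquad \sigma_2^2=\frac2{5d}.
$$
*The model-based $t$-statistic of [1] for $\alpha_2=0$ converges in law to $\mathcal N(b_\tau\sqrt{5\gamma/2},\,1)$ if $d/n\to\gamma<\infty$. It tends to $-\infty$ in probability if $d/n\to\infty$.*

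The proof is in Appendix E. Model (3) satisfies case 3 of Corollary 4.5, so the corrected test keeps its level there whenever $\log d=o(n)$.

## 5 Conclusions

The first-order expansion of ROLS holds in every dimension, but its $t$-test can fail once $d$ is comparable to $n$. For diffuse designs, jackknife extrapolation attains the minimax rate at each fixed order of smoothness. On locally symmetric spaces it gives valid tests for every subexponential dimension.

The results keep $p$ and $q$ fixed and retain the Afsari support condition. The corrected statistics also require bounded scalar covariates. We have not determined whether $\log d=o(n)$ is necessary on symmetric spaces, and we have not studied numerical performance.

## Appendix A. Proof of Dimension-Free Regularity (Proposition 3.2)

We show that $\ell_j$ and $G_j$ solve a differential equation with bounded holomorphic coefficients.

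Since $\nabla R=0$, the curvature tensor has the same components in every parallel translate of $E_0$. By polarization, its norm as a trilinear map is at most an absolute multiple of $\max(\kappa,\kappa')$. Put $R_\xi=R(\cdot,\xi)\xi$, and define by power series
$$
\mathsf C_\tau(\xi)=\cos(\tau\sqrt{R_\xi}),\qquad \mathsf S_\tau(\xi)=\sin(\tau\sqrt{R_\xi})/\sqrt{R_\xi},\qquad 0\le\tau\le1 .
$$
These maps are entire in $\xi\in\mathbb C^d$. They and their first derivatives are bounded on bounded sets, independently of $d$. For real $\|\xi\|\le2r_0+2\delta$, the operator $R_\xi$ is symmetric, with eigenvalues at most $(\pi-\sqrt\kappa\delta)^2$. Hence $\mathsf S_1(\xi)^{-1}$ is bounded there. By a Neumann series, it stays bounded on a complex neighborhood of fixed width.

Consider the geodesics $x(t)=\mu_j(ta)$ and $y(t)=\mu_0(tb)$. Put $\xi(t)=E_j(ta)^{-1}\mathrm{Log}_{x(t)}y(t)$ and $G(t)=G_j(ta,tb)$. Let $F(t,\tau)$ be the parallel translate of $E_j(ta)$ along the geodesic from $x(t)$ to $y(t)$. Thus $F(t,1)=E_0(tb)G(t)$.

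In the frame $F$, the variation field of these geodesics is the Jacobi field
$$
J(\tau)=\mathsf C_\tau(\xi)a+\mathsf S_\tau(\xi)\dot\xi,\qquad J(1)=G^\top b .
$$
The matrix $\Omega=F^{-1}\nabla_tF$ vanishes at $\tau=0$, satisfies $\partial_\tau\Omega=R(\xi,J)$, and equals $G^{-1}\dot G$ at $\tau=1$. Therefore
$$
\dot\xi=\mathsf S_1(\xi)^{-1}\{G^\top b-\mathsf C_1(\xi)a\},\qquad \dot G=G\int_0^1R\big(\xi,\ \mathsf C_\tau(\xi)a+\mathsf S_\tau(\xi)\dot\xi\big)\,d\tau, \tag{4}
$$
with $\|\xi(0)\|\le2r_0$ and $G(0)=I$. If $y(t)$ is replaced by a fixed point $x\in\operatorname{supp}X_j$, the first equation holds with $b=0$, and $\xi(1)=\ell_j(x;a)$.

Take a complex ball of fixed small radius around the initial value, measuring $G$ in operator norm. On this ball the right side of (4) is holomorphic in $(\xi,G,a,b)$. Its norm and its Lipschitz constant in $(\xi,G)$ are $O(\|a\|+\|b\|)$. Picard iteration therefore converges on $[0,1]$, uniformly over complex $a,b$ in a ball of fixed radius. The limit is bounded and holomorphic in $(a,b)$. Cauchy's estimate on complex lines and the polarization factor $l^l/l!\le e^l$ give (2) for every $l$. ∎

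## Appendix B. Proof of the Dimension-Free Expansion (Theorem 4.2)

### B.1 The Estimating Equation

As in [1], we stack the mean equations and the normal equations. We use an intercept $v_0\in\mathbb R^d$ instead of estimating $\mathbb Ez$. This keeps $\tilde z$, whose variance need not be small, from being a component of the score.

Let $\theta=(a,\vartheta)$ with $\vartheta=(\beta-\beta^*,v_0)$. Put $\varepsilon_\theta=w(a)-Z(a)^\top\beta-v_0$ and
$$
\psi(O;\theta)=\big(\ell_0(X_0;a_0),\dots,\ell_p(X_p;a_p),\ Z(a)\varepsilon_\theta,\ \varepsilon_\theta\big).
$$
Then $\psi(O;0)=S$ and $\mathbb ES=0$. Since $\|\beta^*\|\le C$, condition (2) and the Leibniz rule give
$$
\|D^l\psi(O;\theta)\|\le C^{l+1}l!,\qquad 0\le l\le K+1,\quad\|\theta\|\le\delta. \tag{5}
$$

**Lemma B.1 (Stability).** *We have $H_j\succeq\cos(\sqrt\kappa r_0)I$. There is a constant $c_0>0$ such that, with probability at least $1-Ce^{-cn}$, the ROLS fit corresponds to a root $\hat\theta$ of $P_n\psi$ and*
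$$
\|\hat\theta-\theta\|\le C\|P_n\psi(\theta)\|\qquad\text{for all }\|\theta\|\le c_0. \tag{6}
$$
*If only $\mathbb E\|\tilde z\|^4\le L^4$ is assumed, this holds with probability at least $1-C/n$.*

*Proof.* The first step is a comparison argument in the manner of Kendall [19] and Afsari [15]. Rescale so that $\kappa=1$. Let $o$ be the center of the ball supporting $X_j$, and put $f=\cos d_{\mathcal M}(o,\cdot)$. By (F2), $f''+f\le0$ along unit-speed geodesics in that ball. With $t=d_{\mathcal M}(\mu_j,X_j)<\pi$, this gives
$$
\cos r_0\le f(X_j)\le f(\mu_j)\cos t+\langle\nabla f(\mu_j),\mathrm{Log}_{\mu_j}X_j\rangle\frac{\sin t}t .
$$
Multiply by $t/\sin t\ge1$ and take expectations. The last term disappears, and $0<f(\mu_j)\le1$. Hence $\mathbb E\eta(t)\ge\eta_0:=\cos r_0$, and (F2) gives the bound on $H_j$.

By the bounded-differences inequality, a centered average of bounded scalars or Euclidean vectors exceeds a fixed constant in norm with probability at most $Ce^{-cn}$. This bound does not depend on the dimension. We may therefore assume
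$$
P_n\eta(t)\ge3\eta_0/4,\qquad \|P_n\ell_j(X_j;0)\|<\eta_0c_0/4 .
$$
The function $\eta$ is Lipschitz on $[0,2r_0+\delta]$. For small $c_0<\delta$, the empirical Fréchet function is thus $(\eta_0/2)$-strongly convex on the closed ball of radius $c_0$ about $\mu_j$. Its boundary values exceed its value at $\mu_j$, so it has an interior critical point $\mu_j(\hat a_j)$. By (F1), applied to the ball of radius $r_0+\delta$ about $o$, this point is the empirical Fréchet mean. Strong convexity and (F2) give
$$
\|\hat a_j-a_j\|\le C\|P_n\ell_j(X_j;a_j)\|,\qquad\|a_j\|\le c_0. \tag{7}
$$

Write $\psi_\vartheta$ for the last two blocks of $\psi$. The map $\vartheta\mapsto P_n\psi_\vartheta(a,\vartheta)$ is affine with slope $-\hat\Sigma(a)$, where $\hat\Sigma(a)$ is the Gram matrix of the design with intercept. The difference $\hat\Sigma(0)-\operatorname{diag}(\Sigma_{ZZ},I)$ has $(p+q+1)^2$ blocks. Each is a centered average of bounded scalars, bounded vectors, or bounded scalars times $I_d$. Also, $\hat\Sigma$ is $C$-Lipschitz in $a$. For small $c_0$, we may thus assume $\hat\Sigma(\hat a)\succeq cI$.

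Let $\hat\vartheta$ be the root at $\hat a$. The lifted variables have sample mean zero at $\hat a$, so fitting the intercept amounts to centering $z$. Hence $\hat\vartheta$ gives the ROLS coefficients. They are bounded, so the truncation in Section 3.1 is inactive for $n\ge C$. Finally,
$$
c\|\hat\vartheta-\vartheta\|\le\|P_n\psi_\vartheta(\hat a,\vartheta)\|\le\|P_n\psi_\vartheta(a,\vartheta)\|+C\|\hat a-a\| .
$$
Together with (7), this proves (6).

Under the fourth-moment condition, add the event $P_n\|\tilde z\|^2\le2L^2$, which bounds the Lipschitz constants, and use Chebyshev's inequality for the averages. ∎

The matrix $P\,D\psi(\cdot;0)$ is bounded and block lower triangular. Its diagonal blocks are $-H_0,\dots,-H_p$ and $-\operatorname{diag}(\Sigma_{ZZ},I)$. Thus
$$
A_0=-\{P\,D\psi(\cdot;0)\}^{-1}
$$
has norm at most $C$, and the $\beta$-block of $A_0S$ is $\mathrm{IF}$.

### B.2 Expansion to Arbitrary Order

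A kernel is *canonical* if it has mean zero in each argument separately. Its V-statistic is its average over all index tuples. Its U-statistic is its average over tuples of distinct indices. Write $S_i=\psi(O_i;0)$.

**Lemma B.2 (Expansion).** *For $1\le r\le K+1$ there are canonical kernels*
$$
f_r(O_1,\dots,O_r)=T_r(O_2,\dots,O_r)\,S_1,\qquad T_1=A_0,\quad\|T_r\|\le C^r, \tag{8}
$$
*which do not depend on the sample size. Their V-statistics $V_r$ and the variable $\Xi=\max_{r\le K+1}\|V_r\|^{1/r}$ satisfy*
$$
\|\Xi\|_{L^t}\le C\sqrt{t/n},\qquad t\ge2(K+1). \tag{9}
$$
*If $K\le cn$, then with probability at least $1-Ce^{-cn}$ we have $\Xi\le1/2$ and*
$$
\|\hat\theta\|\le C\Xi,\qquad\Big\|\hat\theta-\sum_{r=1}^KV_r\Big\|\le(C\Xi)^{K+1}. \tag{10}
$$

*Proof.* **Construction of the kernels.** Let $\psi^K$ be the Taylor polynomial of $\psi$ of degree $K$ at zero. By (5),
$$
\|\psi(O;\theta)-\psi^K(O;\theta)\|\le(C\|\theta\|)^{K+1},\qquad\|\theta\|\le\delta. \tag{11}
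$$
Complexification multiplies the norm of an $l$-linear map by at most $2^l$. Hence $\|\psi^K\|\le C$ on a complex ball of radius $\varrho>0$, with $\varrho$ independent of $K$ and $d$. Give the space of polynomial maps of degree at most $K$ the supremum norm on this ball. Put $\Psi=P\psi^K$, so that $\Psi(0)=0$ and $A_0D\Psi(0)=-I$.

By Cauchy's estimate, there is a small radius $\varrho'$ such that
$$
\|I+A_0D(\Psi+h)(\theta)\|\le1/2\qquad\text{for }\|\theta\|\le\varrho',\ \|h\|<c .
$$
After decreasing $c$, the map $\theta\mapsto\theta+A_0(\Psi+h)(\theta)$ is a contraction of the closed $\varrho'$-ball into itself. Its fixed point $\theta(h)$ is holomorphic in $h$, and is real when $h$ has real coefficients. The equation $(\Psi+h)(\theta(h))=0$ gives
$$
\theta(h)=A(h)\,h(0),\qquad A(h)=-\Big\{\int_0^1D(\Psi+h)(t\theta(h))\,dt\Big\}^{-1},\qquad\|A(h)\|\le2\|A_0\| .
$$
By Cauchy's estimate and polarization, $A(h)=\sum_{s\ge0}A_s(h,\dots,h)$, where $A_s$ is $s$-linear and $\|A_s\|\le C^{s+1}$.

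Put $h_i=\psi^K(O_i;\cdot)-\Psi$. Then $\|h_i\|\le C$, $\mathbb Eh_i=0$ and $h_i(0)=S_i$. Define $T_r=A_{r-1}(h_2,\dots,h_r)$, which gives (8). With $\Delta=n^{-1}\sum_ih_i$, we have
$$
\theta(t\Delta)=\sum_{r\le K+1}t^rV_r+O(t^{K+2})\qquad\text{as }t\to0. \tag{12}
$$

**Moments.** Fix an integer $N\ge1$ and put $\nu=rN$. Expand $\mathbb E\langle V_r,V_r\rangle^N$ as a sum over sequences of $2\nu$ indices. A term vanishes if some index occurs exactly once. The remaining sequences take at most $\nu$ distinct values. For $\nu\le n$, their number is at most $\binom n\nu\nu^{2\nu}\le(en\nu)^\nu$. Therefore
$$
\mathbb E\|V_r\|^{2N}\le C^{2\nu}(e\nu/n)^\nu .
$$
For $\nu>n$ this follows from boundedness. Taking $N=\lceil t/(2r)\rceil$ gives $\nu\le t$ and $\mathbb E\|V_r\|^{t/r}\le(Ct/n)^{t/2}$. Summing over $r$ proves (9).

Fix $c_2=\min(\varrho,c_0,1)/2$. Markov's inequality, with $t$ a small multiple of $n$, gives $P(\Xi>c_2)\le e^{-cn}$ when $K/n$ is small enough.

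**Remainder.** The norm of $\Delta$ need not be small, so we cannot evaluate the series (12) at $t=1$. Instead we bound the residual of its partial sum.

Work on the event of Lemma B.1 with $\Xi\le c_2$. Taking $\theta=0$ in (6) gives $\|\hat\theta\|\le C\|V_1\|\le C\Xi$. We may thus assume $\Xi>0$. Define the polynomials
$$
\theta_t=\sum_{r\le K+1}t^rV_r,\qquad\mathcal R(t)=(\Psi+t\Delta)(\theta_t),\qquad t\in\mathbb C .
$$
By (12), $\mathcal R$ vanishes to order at least $K+2$ at zero. Let $t_*=c_2/\Xi\ge1$. For $|t|\le t_*$ we have $\|\theta_t\|\le2c_2\le\varrho$, and hence $\|\mathcal R(t)\|\le Ct_*$. The Schwarz lemma yields
$$
\|P_n\psi^K(\theta_1)\|=\|\mathcal R(1)\|\le Ct_*^{-(K+1)}\le(C\Xi)^{K+1}.
$$
The point $\theta_1$ is real and $\|\theta_1\|\le2\Xi\le c_0$. By (11) and (6), $\|\hat\theta-\theta_1\|\le(C\Xi)^{K+1}$. Since $\|V_{K+1}\|\le\Xi^{K+1}$, this proves (10). ∎

### B.3 Extrapolation

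The next lemma is the usual algebra of the generalized jackknife [9–11], with an explicit bound on the weights.

**Lemma B.3.** *The operator $\mathcal J_K$ preserves constants and maps a V-statistic of order $r\le K$ to the U-statistic with the same kernel. Moreover, $n_l\ge n/2$ and $\sum_l|\omega_l|\le(8e)^K$.*

*Proof.* Group the index tuples by the partition of $\{1,\dots,r\}$ that records equal indices. After averaging over subsamples of size $N$, a partition with $s$ parts contributes a full-sample U-statistic multiplied by
$$
N^{-r}N(N-1)\cdots(N-s+1).
$$
This is a polynomial in $1/N$ of degree at most $r-1$. Its value at zero is one if $s=r$, and zero otherwise. The $\omega_l$ are the Lagrange weights for evaluation at zero from the nodes $1/n_l$, which proves the first claim.

The spacing of the $n_l$ lies between $n/(4K)$ and $n/(2K)$. Hence $n_l\ge n/2$ and
$$
|\omega_l|\le\frac{(4K)^{K-1}}{(l-1)!\,(K-l)!} .
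$$
The sum is at most $(8K)^{K-1}/(K-1)!\le(8e)^K$. ∎

### B.4 Completion of the Proof

Let $\Pi$ project onto the $v_k$-block, and let $V_r^\beta$ be the $\beta$-block of $V_r$. Define $e_1$ and $e_2$ by
$$
\hat\beta-\beta^*=\sum_{r\le K}V_r^\beta+e_1, \tag{13}
$$
$$
\|\hat v_k-v_k^*\|^2=\sum_{r+r'\le K+1}\langle\Pi V_r,\Pi V_{r'}\rangle+e_2 . \tag{14}
$$
On the event of Lemma B.2, $\|e_1\|\le(C\Xi)^{K+1}$ and $|e_2|\le(C\Xi)^{K+2}$. Off that event both are at most $n^2C^K$, by the truncation of $\hat\beta$. The inequality $e^{-x}\le(y/x)^y$ for $x,y>0$ absorbs this exponentially rare contribution. With (9) we obtain
$$
\|e_1\|_{L^2}\le(CK/n)^{(K+1)/2},\qquad\|e_2\|_{L^2}\le(CK/n)^{(K+2)/2}. \tag{15}
$$

**Part (a).** The $L^2$ bound is (15) with $K=1$.

Under the fourth-moment condition, $V_1=A_0P_nS=O_P(n^{-1/2})$, and (5) holds for $l\le2$ with an extra factor $1+\|\tilde z\|^2$. Hence
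$$
P_n\psi(V_1)=\{(P_n-P)D\psi(\cdot;0)\}V_1+O_P(1/n).
$$
The first term is a canonical V-statistic of order two, with kernel bounded by $C(1+\|\tilde z(O_1)\|^2)(1+\|\tilde z(O_2)\|^2)$. Its diagonal part is $O(1/n)$ in $L^1$, and its off-diagonal part is $O(1/n)$ in $L^2$. Now apply (6) at $\theta=V_1$.

**Part (b).** Apply (13) and (14) to every subsample. By (15), Lemma B.3 and Minkowski's inequality, the extrapolated remainders have $L^2$ norms at most $\rho_n/(2\sqrt n)$ and $\rho_n/n$, provided $C_0$ is large enough. This holds for both $\mathcal J_K$ and $\mathcal J_{K+1}$.

The V-statistics become U-statistics. By orthogonality, the U-statistic of a real canonical kernel $f$ of order $r$ has second moment at most
$$
\binom nr^{-1}\mathbb Ef^2\le(r/n)^r\,\mathbb Ef^2. \tag{16}
$$
For a fixed vector $x$, conditioning on $O_2,\dots,O_r$ in (8) gives
$$
\mathbb E\langle x,f_r\rangle^2\le C^{2r}\lambda\|x\|^2 .
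$$
When $K\le cn$, the terms of order at least two therefore have total $L^2$ norm at most
$$
\|x\|\sqrt\lambda\sum_{r=2}^K(Cr/n)^{r/2}\le C\|x\|\sqrt\lambda/n. \tag{17}
$$
Choose $x$ to select $\alpha_j$. The term of order one is $P_n\varphi_j$, which proves (b).

**Part (c).** Write
$$
\|\hat v_k\|^2=\|v\|^2+2\langle v,\hat v_k-v\rangle+\|\hat v_k-v\|^2 .
$$
The linear term is handled by (17) with $x=2\Pi^\top v$.

Each summand in (14) is a V-statistic of order $r+r'\le K+1$. Its kernel is canonical and has the form $\langle S_1,TS_2\rangle$, where $T$ depends only on the other arguments and $\|T\|\le C^{r+r'}$. Given those arguments, its second moment is
$$
\operatorname{tr}\{T^\top(\operatorname{Cov}S)\,T\operatorname{Cov}S\}\le\|T\|^2\Lambda^2 .
$$
The summand $r=r'=1$ becomes $U_n$. By (16), the others contribute at most
$$
\Lambda\sum_{s=3}^{K+1}s\,(Cs/n)^{s/2}\le C\Lambda n^{-3/2}.
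$$
This proves (c). ∎

## Appendix C. Proof of the Minimax Lower Bound (Theorem 4.3)

We attach signs to many locations that the sample cannot distinguish, following the lower bounds of Nemirovski [20] and Koltchinskii and Zhilova [21]. Here the signs are encoded in the parallel transport. Constants in this appendix may depend on $K$. It suffices to treat $d=2D+1$, since a flat line factor handles even $d$.

**The manifold.** By the Gilbert–Varshamov bound, there is a set of $N\ge e^{D/4}$ vectors $\omega\in\{\pm1\}^{2D}$ with pairwise Hamming distances at least $D/2$. Put $\iota=c/\sqrt n$ and $x_\omega=\iota\omega/\sqrt{2D}$. These points are $\iota$-separated.

Let $J$ rotate each coordinate pair of $\mathbb R^{2D}$ by a right angle. Fix a smooth function $\phi$ supported in $(-1,1)$ with integral one. Fix a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to one near zero. For signs $\varsigma_\omega$ and a small constant $\epsilon$, put $A=\epsilon\iota^{K+1}$ and
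$$
W(t,x)=A\phi(t)\sum_\omega\varsigma_\omega\,\chi\big(4\|x-x_\omega\|^2/\iota^2\big)\,J(x-x_\omega).
$$
Give $\mathbb R\times\mathbb R^{2D}$ the metric $dt^2+\|dx-W\,dt\|^2$. It is Euclidean for $|t|\ge1$. It is complete because $W$ has compact support.

The summands of $W$ have disjoint supports, so
$$
\|D^lW\|\le CA\iota^{1-l}\le C\epsilon,\qquad l\le K+2 .
$$
The curvature is therefore $O(\epsilon)$, as are the Christoffel map and its first $K+1$ derivatives. All these bounds are in operator norm and do not depend on $d$.

Apply Gronwall's inequality to the differentiated geodesic and transport equations. For Euclidean $\|v\|\le12$, the map $(y,v)\mapsto\mathrm{Exp}_yv$ is $O(\epsilon)$-close to $y+v$ in $C^{K+1}$. Transport along this geodesic has bounded derivatives up to the same order. For small $\epsilon$, each $\mathrm{Exp}_y$ is then injective and nonsingular on that ball. Its inverse has bounded derivatives up to order $K+1$, jointly in both endpoints.

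Consequently $\operatorname{inj}(\mathcal M)\ge6$, and we may take $\kappa=1/4$, $r_0=2$ and $\delta=1/2$. In the laws below, the supports and the $\delta$-balls about the means lie in the flat half-spaces. Thus $\ell_j(x;\cdot)$ is affine, the frames are constant, and (2) holds with a fixed $L$.

Near the line $x=x_\omega$, substitute
$$
x-x_\omega=\exp\Big\{\varsigma_\omega AJ\int_{-1}^t\phi\Big\}\,y .
$$
The metric becomes $dt^2+\|dy\|^2$. The segment from $(-2,x_\omega)$ to $(2,x_\omega)$ is therefore a geodesic of length four, and so it is minimizing. Transport along it acts on $\mathbb R^{2D}$ by $\exp(\varsigma_\omega AJ)$.

**The laws.** Let $g(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let $\xi,\xi'\in\mathbb R^{2D}$ be such that all coordinates of $\sqrt{2D}\,(\xi,\xi')$ are independent with density $g$. Under $P_\omega$, put
$$
X_1=(-2,\ x_\omega+\xi),\qquad Y=(2,\ x_\omega+J\xi+\xi').
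$$
By (F1), the Fréchet means are $(-2,x_\omega)$ and $(2,x_\omega)$. Hence $u_1=\exp(\varsigma_\omega AJ)\xi$ and $w=J\xi+\xi'$, which gives
$$
\alpha_1^*(P_\omega)=\varsigma_\omega\sin A,\qquad\langle u_1,\varepsilon\rangle=\langle u_1,\xi'\rangle .
$$
Each block of $S$ has covariance of norm $O(1/d)$, and $\Sigma_{ZZ}=\int x^2g$. These laws belong to the stated class once $L$ is large enough.

**Choice of signs.** An observation is equivalent to the pair $(x_\omega+\xi,\ (I-J)x_\omega+\xi')$. After rescaling, the sample consists of $4Dn$ independent variables. Each has one of the densities $g_i=g(\cdot-i\iota)$ with integer $|i|\le2$.

Let $\bar g$ be the average of these five densities. Since $\sqrt g$ is Lipschitz and compactly supported,
$$
\int\frac{g_i^2}{\bar g}-1\le\sum_{i'}\int\frac{(g_i-g_{i'})^2}{g_i+g_{i'}}\le2\sum_{i'}\int(\sqrt{g_i}-\sqrt{g_{i'}})^2\le C\iota^2 .
$$
Let $p_\omega$ be the density of the sample, which does not depend on the signs, and let $\bar p=\bar g^{\otimes4Dn}$. For small $c$, we have $\int p_\omega^2/\bar p\le e^{D/8}$. With independent uniform signs, Cauchy–Schwarz gives
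$$
\mathbb E_\varsigma\int\Big|\frac1N\sum_\omega\varsigma_\omega p_\omega\Big|\le\frac1N\Big(\sum_\omega\int\frac{p_\omega^2}{\bar p}\Big)^{1/2}\le e^{-D/16}.
$$
For $D\ge18$, fix signs for which the integral on the left is at most $1/3$. Any rule for guessing $\varsigma_\omega$ then has success probability at most $2/3$, on average over $\omega$. An estimate within distance less than $\sin A$ of $\alpha_1^*$ has the correct sign. Since $\sin A\asymp n^{-(K+1)/2}$, this proves the second term of the bound.

**The parametric term.** On the same manifold, take $X_1=(2,\xi)$ and $Y=(2,\alpha\xi+\xi')$, with $\alpha\in\{0,\,c(nd)^{-1/2}\}$. Both laws belong to the class, and $\alpha_1^*=\alpha$. The squared Hellinger distance between the sample laws is at most $Cnd\alpha^2$. For small $c$, their total variation distance is at most $1/3$, which proves the first term.

Taking the larger of the two bounds completes the proof. ∎

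## Appendix D. Proof of Asymptotic Normality and Inference (Theorem 4.4)

**Part (a).** The fourth-moment condition and Lyapunov's theorem give $\sqrt nP_n\varphi_j/\sigma_j\xrightarrow{d}\mathcal N(0,1)$. By Theorem 4.2(b), the same limit holds for $\sqrt n(\tilde\alpha_j-\alpha_j^*)/\sigma_j$.

On block $b$, that theorem gives
$$
\sqrt m(\tilde\alpha_j^{(b)}-\alpha_j^*)/\sigma_j=N_b+e_b,\qquad \mathbb Ee_b^2\to0 .
$$
The $N_b$ are independent, with mean zero, variance one and bounded fourth moment. Their sample variance tends to one in probability, and $B^{-1}\sum_be_b^2\to0$ in probability. Hence $\hat\sigma_j/\sigma_j\to1$.

**Part (b), null case.** Write $s=s_k$, $\Sigma=\operatorname{Cov}\zeta_k$ and $x_i=\zeta_k(O_i)$. For $N\in\{m,n\}$, Theorem 4.2(c) shows that $N\tilde Q_k/s$, computed from $N$ observations, equals $NU_N/s+o_P(1)$.

We use an invariance principle of the kind proved in [22], and include its short proof. Replace the $x_i$ one at a time by independent Gaussian vectors $g_i$ of covariance $\Sigma$. For a fixed vector $x$,
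$$
\mathbb E\langle x,g_1\rangle^4=3(x^\top\Sigma x)^2\le3\,\mathbb E\langle x,x_1\rangle^4 .
$$
All inner products of distinct vectors in the hybrid samples therefore have fourth moment $O(s^4)$.

The part of $NU_N/s$ that involves the $i$th vector is linear in that vector. Its first two conditional moments, given the other vectors, are unchanged by the replacement. Given the $i$th vector, it is a sum of independent centered terms, so its fourth moment is $O(N^{-2})$. For a test function with three bounded derivatives, the total replacement error is thus $O(N\cdot N^{-3/2})=o(1)$.

For the Gaussian sample,
$$
NU_N=\frac N{N-1}\Big(\Big\|N^{-1/2}\sum_ig_i\Big\|^2-N^{-1}\sum_i\|g_i\|^2\Big),
$$
and the last average is $\operatorname{tr}\Sigma+O_P(s/\sqrt N)$. For both sample sizes, the normalized statistic is therefore approximated in law by $\sum_l\pi_l(\xi_l^2-1)$. Here the $\xi_l$ are independent standard normals, and $\pi_1\ge\pi_2\ge\cdots$ are the eigenvalues of $\Sigma/s$. In particular, $\sum_l\pi_l^2=1$.

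Every subsequence has a further subsequence along which $\pi_l\to\bar\pi_l$ for all $l$. Since $\pi_l\le l^{-1/2}$, Lyapunov's theorem applied to the tail of the sum gives the limit
$$
\sum_l\bar\pi_l(\xi_l^2-1)+\Big\{2\Big(1-\sum_l\bar\pi_l^2\Big)\Big\}^{1/2}\xi_0 ,
$$
where $\xi_0$ is another independent standard normal. Its distribution function $F$ is continuous, because at least one independent summand has a density.

The blocks are independent and $B\to\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Pólya's theorem, the empirical distribution function of the $m\tilde Q_k^{(b)}/s$ converges uniformly to $F$ in probability. Hence
$$
\hat p_k=1-F(n\tilde Q_k/s)+o_P(1),
$$
which converges to the uniform law. This limit does not depend on the subsequence.

**Part (b), alternatives.** The hypotheses imply $\sqrt{\lambda/m}+\rho_m=O(\sqrt s)$, since $\lambda\le\Lambda$ and $s\le C$. Also $\|\Sigma\|\le s$ and $\|NU_N\|_{L^2}\le2s$. For $N\in\{m,n\}$, Theorem 4.2(c) gives
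$$
\big\|N\tilde Q_k-N\|v_k^*\|^2\big\|_{L^2}=O\big(\sqrt{Ns}\,\|v_k^*\|+s\big).
$$
After division by $n\|v_k^*\|^2$, the full-sample statistic tends to one and each block statistic tends to zero, in probability. Thus $\mathbb E\hat p_k\to0$. ∎

*Proof of Corollary 4.5.* In cases 1 and 2, we have $B\to\infty$ and $m/d^{1/K}\to\infty$, so $\rho_m=o(d^{-1/2})$. In case 3, we have $B\to\infty$ and $K/m\to0$, so eventually $\rho_m\le e^{-K}\le1/(nd)$.

It remains to check that $\sqrt{\lambda/m}$ and $\Lambda/\sqrt m$ are $o(d^{-1/2})$. In case 1 this follows from $d=o(m)$. In cases 2 and 3 it follows from $\Lambda^2\le C\lambda=O(1/d)$ and $m\to\infty$. ∎

**Random subsamples.** Replace each complete average in Definition 3.1 by an average over $R$ independent uniform subsamples. Each fitted statistic is bounded by $n^2$. By Lemma B.3, the added $L^2$ error is at most $(8e)^{K+1}n^2/\sqrt R$. For $R\ge(8e)^{2K+2}n^7d$, this is $o(1/(n\sqrt d))$, which leaves Corollary 4.5 unchanged. When $K=\lceil\log(nd)\rceil$, the required $R$ is polynomial in $nd$.

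## Appendix E. Proof of the Curvature Bias (Theorem 4.6)

**Reduction to one coefficient.** The joint law in (3) is invariant under the orthogonal group of $T_\mu\mathcal M$. For small $\tau$, all three Fréchet means equal $\mu$ by (F1), and Proposition 3.2 applies. Invariance also gives $D_j=0$. We have $\Sigma_{ZZ}=\frac52\tau^2I_2$ and $\varepsilon=\tau e'$, so
$$
\varphi_2=\frac{2\langle u_2,\varepsilon\rangle}{5\tau^2},\qquad\sigma_2^2=\frac2{5d},\qquad\mathbb E\varphi_2^4=O(d^{-2}),\qquad\lambda=O(1/d).
$$

Use (13) with $K=2$. The off-diagonal part of the $\alpha_2$-coordinate of $V_2$ is $O_P(\sqrt\lambda/n)$, by (17). Its diagonal part is $b(d)/n+O_P(n^{-3/2})$, where $b(d)$ is the $\alpha_2$-coordinate of $\mathbb Ef_2(O^\circ,O^\circ)$ and $O^\circ\sim P$. Hence
$$
\hat\alpha_2=P_n\varphi_2+b(d)/n+o_P(1/n). \tag{18}
$$

Let $\alpha(t)$ be the ROLS coefficient of the law $P_t=(1-t)P+t\delta_{O^\circ}$. By (11) and the construction of $f_2$, the number $b(d)$ is the expected coefficient of $t^2$ in $\alpha_2(t)$. We now compute its limit.

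**Second-order geometry.** Put $h(r)=r\cot r$ on the sphere and $h(r)=r\coth r$ in hyperbolic space. Let
$$
\chi(r)=\frac{1-h(r)}{r^2},\qquad H(x)=h(\|x\|)I+\chi(\|x\|)xx^\top .
$$
The first equation of (4) with $b=0$ is $\dot\xi=-H(\xi)a$. It gives
$$
\ell_j(\mathrm{Exp}_\mu x;a)=x-H(x)a+\tfrac12DH(x)[H(x)a]\,a+O(\|a\|^3).
$$
Direct differentiation shows that
$$
DH(x)[H(x)a]\,a=(h\chi)(\|x\|)\,\|a\|^2x+O\big(|\langle x,a\rangle|\,\|a\|\big).
$$

Since the means coincide, (4) also shows that $G_j-I$ has no linear term. Its quadratic term is skew-symmetric, because $G_j$ is orthogonal. For $x,y\in\{u_1,u_2,w\}$, the matrix $\mathbb E[xy^\top]$ is a multiple of the identity. The quadratic transport term therefore contributes nothing to the expected inner product of $x$ and $y$.

**Perturbation of the normal equations.** Write $x^\circ$ for the value of $x$ at $O^\circ$. By invariance, $\mathbb EH(x)=\bar h_xI$ with $\bar h_x=\mathbb Eh(\|x\|)+O(1/d)$. The Fréchet mean associated with $x$ under $P_t$ has coordinates $ta_x+O(t^2)$, where $a_x=x^\circ/\bar h_x$.

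Let $M_{xy}(t)$ be the $P_t$-expectation of the inner product of $x$ and $y$, lifted and transported at these means. The $P$-expectation of that inner product has zero gradient in the base points, again by invariance. Using $H(x^\circ)x^\circ=x^\circ$, the coefficient of $t^2$ in $M_{xy}(t)$ is
$$
P\langle H(x)a_x,H(y)a_y\rangle+\tfrac12P\langle DH(x)[H(x)a_x]a_x,\,y\rangle+\tfrac12P\langle x,\,DH(y)[H(y)a_y]a_y\rangle-\Big(\frac1{\bar h_x}+\frac1{\bar h_y}\Big)\langle x^\circ,y^\circ\rangle .
$$
Here $P$ integrates with $O^\circ$ held fixed.

Inner products of $x$ or $y$ with a fixed bounded vector are $O(d^{-1/2})$ in $L^2$. Up to this error, the first and last terms are deterministic multiples of $\langle x^\circ,y^\circ\rangle$. Take $x=u_2$ and $y\in\{u_1,w\}$, so that $\mathbb E\langle x^\circ,y^\circ\rangle=0$. The expected coefficient is then
$$
\mathbb E[(g_x+g_y)\langle x,y\rangle]+O(d^{-1/2}),\qquad g_x=\frac{\mathbb E\|x\|^2}{2\bar h_x^2}\,(h\chi)(\|x\|). \tag{19}
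$$

Since $\alpha^*=(1,0)$, the normal equations under $P_t$ read
$$
\sum_{l=1}^2M_{u_ju_l}(t)\{\alpha_l(t)-\alpha_l^*\}=M_{u_jw}(t)-M_{u_ju_1}(t),\qquad j=1,2 .
$$
The right side vanishes at $t=0$. Its linear coefficient is $\langle u_j^\circ,\varepsilon^\circ\rangle$, which is $O(d^{-1/2})$ in $L^2$. We also have $\langle u_2,u_1\rangle=2\tau^2\varsigma$ and $\langle u_2,w\rangle=2\tau^2\varsigma+\langle u_2,\varepsilon\rangle$. Substituting (19) gives
$$
b(d)=\tfrac45\,\mathbb E[\varsigma(g_w-g_{u_1})]+O(d^{-1/2}).
$$

As $d\to\infty$, the difference $\|w\|^2-\|u_1\|^2$ tends to $\tau^2$ in probability. Hence $b(d)$ has a limit $b_\tau$. For either sign of the curvature,
$$
(h\chi)(r)=\pm\tfrac13-\tfrac4{45}r^2+O(r^4).
$$
For both $x=w$ and $x=u_1$, we have $\mathbb E[\varsigma\|x\|^2]=\frac32\tau^2$ and $\bar h_x=1+O(\tau^2)$. Therefore
$$
\mathbb E[\varsigma g_x]=-\tfrac1{15}\tau^2\,\mathbb E\|x\|^2+O(\tau^6).
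$$
Since $\mathbb E\|w\|^2-\mathbb E\|u_1\|^2=\tau^2$, we obtain $b_\tau=-\frac4{75}\tau^4+O(\tau^6)$.

**Studentization.** The model-based squared standard error in [1] is the residual sum of squares, divided by $nd-2-d$, times the $(2,2)$ entry of the inverse unnormalized Gram matrix. By Lemma B.1, $\hat\theta\to0$ in probability. The mean squared residual norm thus tends to $\tau^2$, and the normalized Gram matrix tends to $\frac52\tau^2I_2$. The squared standard error is therefore $2\{1+o_P(1)\}/(5nd)$.

By (18), the $t$-statistic equals
$$
\{1+o_P(1)\}\Big[\frac{\sqrt nP_n\varphi_2}{\sigma_2}+\{b_\tau+o_P(1)\}\sqrt{\frac{5d}{2n}}\Big].
$$
The first term in brackets converges in law to $\mathcal N(0,1)$ by Lyapunov's theorem. Both stated limits follow. ∎
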